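# When Do Hierarchical Local PCA Algorithms Converge without Truncation?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line Principal Component Analysis (PCA) algorithms that combine Oja's rule with hierarchical anti-Hebbian decorrelation and never truncate their weights. The inputs are independent, identically distributed, centered and bounded. They have a bounded density, distinct covariance eigenvalues, and a support containing a neighborhood of the origin.

Consider the hierarchical Földiák network with $p\ge2$ outputs, more than $p$ inputs, and $k\ge2$ feedback cycles per pattern, started with zero lateral weights and full rank feedforward weights. Let the learning rate be $cn^{-\alpha}$, with $1/2<\alpha<1$ and $c$ small. We prove that the weights converge to the ordered principal components with probability one if and only if $k\ge p$ and $\alpha\ge1-1/p$. Otherwise they explode with positive probability. They also do so for all small constant rates, which answers the boundedness question of Hornik and Kuan in the negative.

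## 1 Introduction

A linear network can compress a $d$-dimensional signal by projecting it onto the leading eigenvectors of its covariance matrix. Local learning algorithms try to find these eigenvectors while each connection uses only its own weight and the activities at its two ends.

For one output unit, the rule of Oja (1982) is well understood. Oja & Karhunen (1985) showed that its weights remain bounded whenever the inputs are bounded and the learning rates are small, even if the rates do not decrease. They also gave a global convergence analysis, and Chou & Wang (2020) obtained nearly optimal convergence rates.

Földiák (1989), Rubner & Tavan (1989) and Kung & Diamantaras (1990) joined several such units by anti-Hebbian lateral connections. Hornik & Kuan (1990) related a general class of these networks to an ordinary differential equation (ODE) and analyzed its equilibria. They recommended hierarchical lateral connections, and found that two feedback cycles per pattern suffice for local stability. Their convergence theorem assumes that the weights are bounded and that they return infinitely often to a compact subset of the domain of attraction. In their section 5, they ask whether boundedness is automatic, as it is for one unit, so that truncation could be dropped. They also leave the second hypothesis unverified.

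Later work includes the bifurcation analysis of Leen (1991), the Lyapunov functions of Plumbley (1995), and the local stability theory of Weingessel & Hornik (2000). For the nonlocal subspace rule, Karhunen (1994) gave conditions for boundedness, and Yan, Helmke & Moore (1994) analyzed the ODE globally. The closest global result for a local network is due to Lipshutz & Lipshutz (2026). They prove convergence from almost every starting point for the ODE of the similarity matching network, at one ratio of learning rates. We know of no earlier probability-one convergence theorem for the untruncated stochastic algorithms of Hornik and Kuan with several local units.

We prove such a theorem and show that its conditions are sharp. Uniform boundedness already fails for two units. If the outputs settle completely, however, an energy inequality limits the growth of the weights for every bounded input sequence, provided that the rates are at most a small multiple of $n^{-(1-1/p)}$. Under the assumptions in the abstract, this growth bound is enough for convergence. Neither the exponent $1-1/p$ nor the number $p$ of cycles can be reduced. In particular, the usual conditions $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$ on the rates do not ensure convergence when $p\ge3$.

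Section 2 defines the algorithms and section 3 explains the method. Section 4 states the results, and section 5 discusses their limits. The appendix contains the proofs.

## 2 Hierarchical Local PCA Algorithms

Let $p<d$. The network has a $p\times d$ feedforward matrix $A$ and a strictly lower triangular $p\times p$ lateral matrix $W$. Starting from nonrandom weights and $Y_0=0$, it computes

$$
\begin{aligned}
Y_n&=P(W_{n-1})Y_{n-1}+Q(W_{n-1})A_{n-1}x_n,\\
A_n&=A_{n-1}+\gamma_n\bigl(Y_nx_n'-\operatorname{diag}(Y_nY_n')A_{n-1}\bigr),\\
W_n&=W_{n-1}-\gamma_n\operatorname{subdiag}(Y_nY_n').
\end{aligned}\tag{1}
$$

A prime denotes transposition. The operator diag keeps the diagonal, and subdiag keeps the entries below it.

We call the algorithm *admissible* if the polynomials $P(W)$ and $Q(W)-I-W$ are divisible by $W^2$. This is the case $(\sigma,\tau)=(0,1)$ of Hornik and Kuan. It includes their form of the Rubner–Tavan algorithm, where $P=O$ and $Q=I+W$. It also includes the hierarchical Földiák network with $k\ge2$ cycles,

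$$P(W)=W^k,\qquad Q(W)=I+W+\dots+W^{k-1},$$

which we call the *$k$-cycle network*. For $k\ge p$ it is *settled*, meaning that $Y=Ax+WY$.

The first $i-1$ units always form an autonomous network. Denote their weights by $\bar A,\bar W$, their current output by $z$, and their previous output by $z^-$. Unit $i$ has weights $\theta=(a,w)\in\mathbb R^d\times\mathbb R^{i-1}$ and output $y$. Writing $Q=I+WQ_1$ and $P=WP_1$, we have

$$y=a'x+w'\tilde z,\qquad \tilde z=Q_1(\bar W)\bar Ax+P_1(\bar W)z^-,\tag{2}$$

$$\Delta a=\gamma y(x-ya),\qquad \Delta w=-\gamma yz.\tag{3}$$

Admissibility says that $Q_1(O)=I$ and $P_1(O)=O$. In a settled network, $\tilde z=z$. When several units are involved we write $a_i,w_i,y_i,\theta_i$.

## 3 The ODE for One Unit

Let $\Sigma$ be the input covariance matrix, with eigenvalues $\lambda_1>\dots>\lambda_d>0$ and unit eigenvectors $u_1,\dots,u_d$. *Time* is measured by $t_n=\gamma_1+\dots+\gamma_n$.

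Following Sanger (1989), we treat one unit after another. Suppose that the first $i-1$ units have reached their targets, and put

$$U=[u_1,\dots,u_{i-1}],\quad \Lambda=U'\Sigma U,\quad f=a+Uw,\quad \rho=f'\Sigma f.$$

Averaging (3) gives

$$\dot\theta=h(\theta):=(\Sigma f-\rho a,\;-\Lambda U'f).\tag{4}$$

We shall give a Lyapunov function for (4), but this does not decide the behavior of the algorithm. The iterates are not known to be bounded. Moreover, the whole subspace $\{f=0\}$ consists of equilibria at which the unit is silent and its own sampling noise vanishes. We therefore cannot simply combine the method of Kushner & Clark (1978) with the nonconvergence theorems of Pemantle (1990) or Brandière & Duflo (1996).

Instead we use time averages. Under a growth bound, a unit that does not converge to an eigenvector must have average output variance zero. We then construct a coordinate in which the noise of the unit and of its predecessors forces exponential growth, contradicting the bound. The same coordinate excludes convergence to a wrong eigenvector.

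For the converse, we construct inputs that slowly enlarge the lateral weights until the updates overshoot. Slow drift of this kind is familiar in adaptive filtering (Sethares, Lawrence, Johnson & Bitmead, 1986). The final overshoot is the mechanism by which explicit schemes diverge under superlinear drift (Hutzenthaler, Jentzen & Kloeden, 2011).

## 4 Results

We use the following assumptions.

**[A 1]** *The $x_n$ are independent and identically distributed, with mean zero, $|x_n|\le1$, and a bounded density.*

**[A 2]** *The eigenvalues of $\Sigma$ are distinct.*

**[A 3]** *The support of $x_n$ contains a ball about the origin.*

We say that the network *learns* if $W_n\to O$ and $A_n$ converges to one of the matrices $[\pm u_1,\dots,\pm u_p]'$. It *explodes* if $\|A_n\|\ge\exp(2^n)$ for all large $n$.

**Theorem 1.** *Assume [A 1]–[A 3]. Let $p,k\ge2$ and $1/2<\alpha<1$. Run the $k$-cycle network with $\gamma_n=cn^{-\alpha}$, $W_0=O$ and $A_0$ of rank $p$. For all sufficiently small $c>0$:*

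*(i) if $k\ge p$ and $\alpha\ge1-1/p$, the network learns with probability one;*

*(ii) otherwise, it explodes with positive probability.*

This follows from the next three theorems. The first is a multi-unit replacement for the boundedness lemma of Oja and Karhunen.

**Theorem 2.** *For a settled network with given initial weights, there is $c_0>0$ with the following property. If $0<\gamma_n\le c_0n^{-(1-1/p)}$, then for every input sequence with $|x_n|\le1$,*

$$|\theta_{i,n}|^2\le|\theta_{i,0}|^2+8t_n\qquad\text{for all } i,n.$$

The second covers all admissible algorithms. It shows that rapid divergence is the only way in which they can fail.

**Theorem 3.** *Assume [A 1] and [A 2]. Consider an admissible algorithm with $\theta_{i,0}\ne0$ for every $i$. Let $\gamma_n=c(n+n_0)^{-\alpha}$ with $n_0\ge0$. Suppose that either $1/2<\alpha<1$ and $c>0$, or $\alpha=1$ and $c>c_*$, where $c_*$ depends only on the algorithm and the input distribution. Then, with probability one, either the network learns or*

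$$\liminf_{n\to\infty}\gamma_n\bigl(\|A_n\|^2+\|W_n\|^2\bigr)>0.$$

For these inputs and rates, the domain of attraction hypothesis of Hornik and Kuan is therefore unnecessary. The classical rates of order $1/n$ are covered as follows.

**Corollary.** *Assume [A 1] and [A 2]. A settled network with all $\theta_{i,0}\ne0$ learns with probability one if $\gamma_n=c/(n+n_0)$, $c>c_*$, and $n_0$ is sufficiently large.*

**Theorem 4.** *Assume [A 1] and [A 3]. Let $p,k\ge2$ and $0\le\alpha<1$, and suppose that $\alpha<1-1/p$ or $k<p$. Let $W_0=O$ and let $A_0$ have rank $p$. For all sufficiently small $c>0$, the $k$-cycle network with $\gamma_n=cn^{-\alpha}$ explodes with positive probability.*

The first two units behave identically in all admissible algorithms. For $\alpha<1/2$, and in particular for constant rates, theorem 4 thus applies to every admissible algorithm with $p\ge2$. None of them has the boundedness property of Oja's one-unit rule.

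Finally, consider Földiák's symmetric network. It has $Y=(I-W)^{-1}Ax$, and all off-diagonal entries of $W$ follow the anti-Hebbian rule. For its feedback iteration to settle from every starting value, $W$ must have spectral radius less than one. Decreasing the rates cannot guarantee this.

**Theorem 5.** *Assume [A 1] and [A 3]. Let $p\ge2$, $W_0=O$, and let $A_0$ have rank $p$. For every bounded sequence of positive rates with $\sum\gamma_n=\infty$, the lateral matrix of the symmetric network reaches spectral radius at least one with positive probability.*

## 5 Remarks and Problems

The exponent $1-1/p$ has a simple origin. Unfavorable inputs can make each lateral weight as large as a multiple of $\sqrt t$. A signal passing through $p-1$ such connections is amplified by $t^{(p-1)/2}$, and Oja's rule overshoots when $\gamma y^2$ is large. The decisive quantity is therefore $\gamma_nt_n^{p-1}$.

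Theorems 1 and 5 support the preference of Hornik and Kuan for hierarchical decorrelation. Their shortcut $1<k<p$ preserves local stability but, for $\alpha<1$, loses convergence with probability one. Our proofs give no useful lower bound on the probability of explosion. It may be extremely small, so there is no conflict with successful simulations.

Several cases remain open. For the Rubner–Tavan algorithm with $p\ge3$, we have not decided whether the second alternative in theorem 3 occurs. The same is true for $k<p$ and $\alpha=1$. We have not proved convergence for $\alpha=1$ with small $c$, or for $p=2$ and $\alpha=1/2$. Throughout, $A$ and $W$ share one learning rate.

## Appendix: Mathematical Proofs

The letter $C$ denotes constants that may change from line to line. Put $S=|\theta|^2$. From (2) and (3),

$$
\begin{aligned}
\Delta|a|^2&=2\gamma\,(ya'x-y^2|a|^2)+\gamma^2y^2|x-ya|^2,\\
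\Delta|w|^2&=2\gamma\,\bigl(ya'x-y^2-yw'(z-\tilde z)\bigr)+\gamma^2y^2|z|^2.
\end{aligned}\tag{5}
$$

**Lemma 1.** *If $|x|\le1$ and $\gamma(2+y^2+|z|^2)\le1/4$, then $\Delta|a|^2\le2\gamma$ and*

$$\Delta S\le\gamma\bigl[8-y^2(1+|a|^2)+2|z-\tilde z|^2S\bigr].$$

*Proof.* We have $|x-ya|^2\le2+2y^2|a|^2$. Hence

$$\Delta|a|^2\le\gamma\bigl(2|y||a|-\tfrac32y^2|a|^2+\tfrac12\bigr)\le2\gamma.$$

The two terms of order $\gamma^2$ in (5) total at most $\gamma y^2(1+|a|^2)/2$. Now use $4|y||a|\le8+y^2|a|^2/2$ and $2|y||w||z-\tilde z|\le y^2/2+2|z-\tilde z|^2S$. ∎

**Proof of theorem 2.** Take $c_0\le1$. We prove the assertion by induction on $n$, together with the bound $|a_{1,n}|^2\le\max(|a_{1,0}|^2,3)$.

Since $t_n\le pn^{1/p}$, the weights used at step $n$ are at most $Cn^{1/(2p)}$, and $|y_1|\le C$. Here $C$ does not depend on $c_0$. The relation $y_i=a_i'x+w_i'z$ then gives $|y_i|\le Cn^{(i-1)/(2p)}$. Thus $\gamma_n(2+|Y_n|^2)\le Cc_0\le1/4$ for small $c_0$, and lemma 1 gives $\Delta S\le8\gamma_n$ for every unit.

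For the first unit, $y=a'x$, so (5) gives $\Delta|a|^2\le\gamma y^2(3-\frac32|a|^2)$. This is at most $3/4$, and it is nonpositive when $|a|^2\ge2$. The induction is complete. ∎

For $i\le m\le d+1$, define the subspace

$$\mathcal Z_m=\{\theta:u_j'a=0\text{ for }i\le j<m\}.$$

It is invariant under (4). Solutions of (4) exist for all positive times, since $\dot S=4a'\Sigma f-2\rho(1+|a|^2)$ is bounded above.

**Lemma 2.** *(a) Let $i\le m\le d$. Every solution of (4) in $\mathcal Z_m$ with $u_m'a\ne0$ converges to one of $(\pm u_m,0)$. At these points, all eigenvalues of the Jacobian restricted to $\mathcal Z_m$ have negative real parts.*

*(b) Solutions in $\mathcal Z_{d+1}$ with $|\theta(0)|\le M$ satisfy $\int_0^T\rho\,dt\le\frac12\log(1+C_MT)$.*

*Proof.* In this proof, subscripts denote coordinates in the eigenbasis. We have $\dot f_j=-\rho a_j$ for $j<i$ and $\dot f_j=(\lambda_j-\rho)f_j$ for $j\ge i$. Since $f_j=a_j+w_j$ for $j<i$, it follows that wherever $\rho>0$,

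$$\frac d{dt}\bigl(|w|^2+\log\rho\bigr)=-2\rho+\frac2\rho\sum_{j\ge i}\lambda_j^2f_j^2.\tag{6}$$

In (a), $f_m$ never vanishes. The function $K=|w|^2+\log(\rho/(\lambda_mf_m^2))$ is nonnegative, and

$$\dot K=-\frac2\rho\Bigl[\lambda_m\sum_{j<i}\lambda_jf_j^2+\sum_{j>m}\lambda_j(\lambda_m-\lambda_j)f_j^2\Bigr]\le0.$$

So $w$ is bounded and $\lambda_mf_m^2\le\rho\le Cf_m^2$. The equation for $f_m$ then bounds $|f_m|$ above and away from zero. By LaSalle's principle, $f=f_mu_m$ on the limit set. Invariance forces $a_j=w_j=0$ there for $j<i$, and then $f_m=\pm1$.

The Jacobian has the eigenvalue $-2\lambda_m$ and the eigenvalues $\lambda_j-\lambda_m$ for $j>m$. For each $j<i$ it also has a block in $(f_j,a_j)$ with trace $-\lambda_m$ and determinant $\lambda_j\lambda_m$.

In (b), either $\rho\equiv0$, or (6) gives $\rho(t)\le C\exp(-2\int_0^t\rho)$, with $C$ depending only on $M$. Integration gives the claim. ∎

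**Proof of theorem 3.** We work on the event that the lower limit in the theorem is zero, and use induction on $i$. Suppose that the first $i-1$ units converge to their targets. Treating each sign pattern separately, we may assume $(\bar A,\bar W)\to(U',O)$. We must show that $\theta_n$ converges to one of $(\pm u_i,0)$, almost surely on this event. For $i=1$, all terms involving earlier units are absent.

Almost surely $\theta_n\ne0$ for all $n$. Indeed, $\theta$ does not change if $y=0$. If $y\ne0$, the new $a$ can vanish only when $x$ is a multiple of the old one.

Unindexed weights are those before step $n$, and $\mathbf E_n$ is expectation given the inputs before that step. Order symbols refer to $n\to\infty$ along the sample path. They are uniform in the current input $x$, so they may be used under $\mathbf E_n$.

*Step 1: the rate of convergence of the earlier units.* Let $\Theta$ be the deviation of $(\bar A,\bar W)$ from its limit, and let $\delta=|\Theta|$. Since $P(\bar W)\to O$, the outputs $z$ are bounded, and

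$$z=U'x+O(\delta),\qquad \tilde z=U'x+O(\delta),\qquad y=f'x+O(\delta|\theta|).\tag{7}$$

Fix a large $n_1$. Let $\tau$ be the first $n\ge n_1$ at which $|z_n|>2$ or $\delta_n$ exceeds a suitable small constant. For $n_1<n\le\tau$,

$$|\Delta\Theta|\le C\gamma,\qquad \mathbf E_n\Delta\Theta=\gamma(J\Theta+O(\delta^2)),$$

with nonrandom constants. The feedback term is part of the error, because $P(\bar W)=O(\delta^2)$. The matrix $J$ is block triangular, and its diagonal blocks are stable by lemma 2(a).

Let $V$ be a positive definite quadratic Lyapunov function for $J$. For every integer $l\ge1$, Taylor's formula and Young's inequality give, with some $\kappa>0$,

$$\mathbf E_nV_n^l\le(1-2\kappa\gamma)V^l+C(\gamma^2V^{l-1}+\gamma^{2l})\le(1-\kappa\gamma)V^l+C\gamma^{l+1}.$$

Fix $\epsilon=(2\alpha-1)/4$ and $l>1/\epsilon$. Eventually $(\gamma_{n-1}/\gamma_n)^l\le1+\kappa\gamma_n/2$; for $\alpha=1$ this holds if $c>2l/\kappa$. Induction gives $\mathbf E(V_n^l;\tau\ge n)=O(\gamma_n^l)$.

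On our event, $\tau=\infty$ for some $n_1$. Markov's inequality and the Borel–Cantelli lemma therefore yield $\delta_n^2=O(\gamma_nn^\epsilon)$. In particular,

$$\sum\gamma_n\delta_n^2<\infty,\qquad \delta_n^2t_n\to0,\qquad \delta_n^2=o(\sqrt{\gamma_n}).\tag{8}$$

*Step 2: growth and averages.* We have $\gamma_nt_n\to0$. Choose a large $n_1$ for which $\gamma_{n_1}S_{n_1}$ is small. By (7), (8) and induction, lemma 1 applies at every later step, and $S_n\le2(S_{n_1}+8t_n)$.

Define

$$\langle X\rangle=\limsup_n\frac1{t_n}\sum_{j\le n}\gamma_jX_j,\qquad H=1+y^2(1+|a|^2),$$

and call $X$ *negligible* if $\langle|X|\rangle=0$. The bound on $S_n$, and summation of lemma 1, give

$$S=O(t_n),\qquad\langle H\rangle<\infty,\qquad\gamma(1+y^2)=o(1),\qquad\delta|\theta|=o(1).\tag{9}$$

We also need a law of large numbers. If $X_n=O(t_n+\gamma_n^{-1/2})$, then almost surely

$$\frac1{t_n}\sum_{j\le n}\gamma_j(X_j-\mathbf E_jX_j)\to0.\tag{10}$$

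To see this, fix an integer constant in the bound. Replace $X_n$ by zero whenever the bound fails to hold uniformly in $x$, which is an event determined by the past. Since $\sum(\gamma_n^2+\gamma_n/t_n^2)<\infty$, martingale convergence and Kronecker's lemma apply.

By (7), $\rho\le2\mathbf E_ny^2+o(1)$ and $y^2\le C\rho+o(1)$. Thus $\langle\rho\rangle\le2\langle y^2\rangle<\infty$.

*Step 3: finite limit points.* On bounded sets, $\Delta\theta/\gamma$ is $h(\theta)+o(1)$ plus a bounded martingale difference. Since $\sum\gamma_n^2<\infty$, martingale convergence and Gronwall's inequality give the usual tracking property. If $\theta_{n_j}\to\theta^*$, the interpolated paths starting at $n_j$ converge to the solution of (4) from $\theta^*$, uniformly on bounded time intervals. Hence the set $\mathcal L$ of finite limit points, which may be empty, is closed and forward invariant.

Suppose that $\mathcal L\not\subset\mathcal Z_{d+1}$. Take the largest $m$ with $\mathcal L\subset\mathcal Z_m$. By lemma 2(a), $\mathcal L$ contains a point $\theta^*=(\pm u_m,0)$.

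Given $\eta>0$, there are $r<\eta$ and $T>0$ such that solutions in $\mathcal Z_m$ starting within $r$ of $\theta^*$ stay within $\eta/2$, and are within $r/2$ at time $T$. By tracking and compactness, every sufficiently late iterate within $r$ stays within $\eta$ for time $T$ and is then again within $r$. Hence $\theta_n\to\theta^*$.

It remains to exclude two cases:

- **(I)** $\theta_n\to(\pm u_m,0)$ with $m>i$;
- **(II)** $\mathcal L\subset\mathcal Z_{d+1}$.

*Step 4: in case (II), $\rho$ is negligible.* Fix $M$ and $T$. Cover the times at which $|\theta|\le M$ by disjoint intervals of length $T+o(1)$, each starting at such a time. By tracking and lemma 2(b), each late interval contributes at most $1+\frac12\log(1+C_MT)$ to $\sum\gamma\rho$. Letting $T\to\infty$ shows that

$$\rho\,1_{\{|\theta|\le M\}}\ \text{ and }\ y^21_{\{|\theta|\le M\}}\ \text{ are negligible for every }M.\tag{11}$$

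To handle large weights, put $D=|a|^2-|w|^2$. By (5) and (9),

$$
\begin{aligned}
\Delta S&=\gamma\,[4ya'x-2y^2(1+|a|^2)+o(1)H],\\
\Delta D&=\gamma\,[2y^2(1-|a|^2)+o(1)H].
\end{aligned}\tag{12}
$$

Fix $0<\eta\le1/8$. Let $\chi$ be a smooth odd function whose derivative $\chi_1$ lies in $[0,1]$, equals one on $[-\eta,\eta]$, and vanishes outside $[-2\eta,2\eta]$. Set

$$\Phi=(1+S)\,\chi\Bigl(\frac D{1+S}\Bigr).$$

Then $|\Phi|\le2\eta(1+S)$, $|\partial_S\Phi|\le4\eta$ and $\partial_D\Phi=\chi_1$, where $\chi_1$ is evaluated at $D/(1+S)$. The second derivatives are $O(1/(1+S))$. Since $\gamma H/(1+S)=o(1)$,

$$\Delta\Phi=\gamma\,[2\chi_1y^2(1-|a|^2)+O(\eta)H+o(1)H].$$

Summation and (9) give $\langle\chi_1y^2(|a|^2-1)\rangle\le C\eta$, with $C$ independent of $\eta$. If $S\ge9$ and $\chi_1\ne0$, then $|a|^2=(S+D)/2\ge2$. Together with (11), this yields

$$\bigl\langle y^2|a|^21_{\{|D|\le\eta(1+S)\}}\bigr\rangle\le C\eta.\tag{13}$$

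If instead $|D|>\eta(1+S)$ and $|\theta|>M$, then $|f|\ge\bigl||a|-|w|\bigr|\ge\eta M/2$. As $\langle\rho\rangle<\infty$, such steps occupy an asymptotic fraction of time at most $C/(\eta M)^2$. By (9), (11), (13) and the Cauchy–Schwarz inequality,

$$\langle|y||a|\rangle\le C\sqrt\eta+\frac C{\eta M}.$$

Let $M\to\infty$ and then $\eta\to0$. It follows that $|y||a|$ is negligible. Summing the first line of (12) and using $S\ge0$, we find that $y^2$ is negligible. Hence so is $\rho$.

*Step 5: the direction of $\theta$.* Put $\varphi=U'f$ and $\psi=|\varphi|^2/S$. We claim that in both cases

$$\psi,\qquad(\rho-\lambda_{i+1})_+,\qquad(\theta'h(\theta)/S)_-\qquad\text{are negligible.}\tag{14}$$

The subscripts denote positive and negative parts. In case (I), all three quantities tend to zero.

In case (II), consider the linear map $B\theta=(\Sigma f,-\Lambda\varphi)$. Along its flow, $\varphi$ is constant and $w(s)=w(0)-s\Lambda\varphi$. Hence $\psi(e^{sB}\theta)\le\min(2,\lambda_d^{-2}(s-s_0)^{-2})$ for some $s_0$. Its integral over $s\ge0$ is thus bounded uniformly in $\theta\ne0$.

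The function

$$\Psi(\theta)=\int_0^T(1-s/T)\,\psi(e^{sB}\theta)\,ds$$

is smooth away from zero and homogeneous of degree zero. Integration by parts gives $\nabla\Psi'B\theta\le-\psi+C/T$, with $C$ independent of $T$. By (3), (7) and (9), $|\Delta\theta|/|\theta|=O(\gamma(1+y^2))=o(1)$, and

$$\mathbf E_n\Delta\Psi=\gamma\,[\nabla\Psi'B\theta+O(\rho)+o(1)].$$

Since $\Psi$ is bounded and $\rho$ is negligible, (10) gives $\langle\psi\rangle\le C/T$. Thus $\psi$ is negligible.

Finally, with $a_\perp=a-UU'a$,

$$\theta'h(\theta)=a_\perp'\Sigma a_\perp+(U'a-w)'\Lambda\varphi-\rho|a|^2\ge-(C\sqrt\psi+\rho)S.$$

This proves (14).

*Step 6: an unstable coordinate.* Write $u=u_i$ and $\lambda=\lambda_i$, and define

$$e=\bar Au,\qquad v=u-\lambda U\Lambda^{-1}e,\qquad\beta=a'v.$$

The correction to $u$ removes the first order effect of the earlier units on the drift, as follows.

We have $e=O(\delta)$ and $\Delta e_j=\gamma z_j(u'x-z_je_j)$. Therefore

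$$\mathbf E_n\Delta e=\gamma[(\lambda I-\Lambda)e+O(\delta^2)].$$

Also $\Sigma v=\lambda(u-Ue)$, so $\bar A\Sigma v=\lambda(I-\bar AU)e=O(\delta^2)$. Since $x$ is centered, (2) now gives

$$
\begin{aligned}
\mathbf E_n(yx'v)&=\lambda a'u-\lambda a'Ue+O(\delta^2|\theta|),\\
\mathbf E_n(a'\Delta v)/\gamma&=-\lambda^2a'U\Lambda^{-1}e+\lambda a'Ue+O(\delta^2|\theta|).
\end{aligned}
$$

The sum is $\lambda\beta+O(\delta^2|\theta|)$. Moreover, $(\Delta a)'\Delta v=O(\gamma^2(1+y^2)|\theta|)$. Using (8), we obtain

$$\Delta\beta=\gamma\bigl[(\lambda-y^2)\beta+\xi+o(\sqrt\gamma)(1+y^2)|\theta|\bigr],\tag{15}$$

where $\xi$ is the conditionally centered version of

$$yx'v+a'\Delta v/\gamma=(\zeta'x)(u'x)+O(\delta|\theta|),\qquad \zeta=f-\lambda U\Lambda^{-1}U'a.$$

As $x$ has a density, the variance of $(\zeta'x)(u'x)$ is a positive definite quadratic form in $\zeta$. The linear map $\theta\mapsto(\zeta,\varphi)$ is injective. Hence $s^2:=\mathbf E_n\xi^2/S$ satisfies, for large $n$,

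$$c_1-C\psi-o(1)\le s^2\le C_1,\tag{16}$$

where $c_1,C_1>0$ depend only on the input distribution.

*Step 7: the contradiction.* Put

$$M=\frac{5C_1}{2(\lambda_i-\lambda_{i+1})},\qquad\Gamma_n=\beta_n^2+M\gamma_{n+1}S_n>0.$$

At step $n$, let $\pi=\beta^2/\Gamma$, so that $\gamma S/\Gamma=(1-\pi)/M$. Let $\nu=\lim(\gamma_n-\gamma_{n+1})/\gamma_n^2$. This limit is $0$ for $\alpha<1$ and $1/c$ for $\alpha=1$.

By (9) and (15), the relative increment $X=\Delta\Gamma/\Gamma$ is

$$X=\frac{2\gamma\beta\xi}\Gamma+\frac{\gamma^2\xi^2}\Gamma+2\gamma\pi(\lambda-y^2)+(1-\pi)\Bigl(\frac{\Delta S}S-\nu\gamma\Bigr)+o(\gamma)(1+y^2).$$

The first term is $O(\sqrt\gamma)$, and the others are $O(\gamma(1+y^2))$. Thus $X=o(1)$ and

$$X^2=4\gamma^2\beta^2\xi^2/\Gamma^2+o(\gamma)(1+y^2).$$

Up to errors $o(1)(1+\rho)$, we have $\mathbf E_ny^2=\rho$ and $\mathbf E_n\Delta S/(\gamma S)=2\theta'h(\theta)/S$. Since $\log(1+X)\ge X-X^2$ for small $X$,

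$$
\begin{aligned}
\frac{\mathbf E_n\Delta\log\Gamma}\gamma\ge{}&2\pi(\lambda-\rho)+\frac{s^2}M(1-\pi)(1-4\pi)\\
&+(1-\pi)\Bigl(\frac{2\theta'h(\theta)}S-\nu\Bigr)-o(1)(1+\rho).
\end{aligned}
$$

Now $(1-\pi)(1-4\pi)\ge1-5\pi$, and $5\pi s^2/M\le2\pi(\lambda_i-\lambda_{i+1})$. By (14) and (16), the right side is at least $c_1/M-\nu$ minus a negligible sequence. Applying (10) gives

$$\liminf_n\frac{\log\Gamma_n}{t_n}\ge\frac{c_1}M-\nu>0,$$

where for $\alpha=1$ we require $c>M/c_1$. But $\Gamma_n=O(t_n)$ by (9). Cases (I) and (II) therefore have probability zero.

This completes the induction. For $\alpha=1$ we imposed finitely many nonrandom lower bounds on $c$, and we take $c_*$ to be their maximum. ∎

**Proof of theorem 4.** Let $q$ be the smallest positive integer for which $\alpha<1-1/q$ or $q>k$. Then $2\le q\le p$, and we discard all later units. The first $q-1$ units are settled and satisfy theorem 2 for small $c$. There are two cases.

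- **(a)** $q\le k$ and $\alpha<1-1/q$. Unit $q$ is settled as well.
- **(b)** $q=k+1$. Put $\Pi=w_{21}w_{32}\cdots w_{k,k-1}$. For unit $q$, equation (2) gives

$$\tilde z_j=y_j\quad(j<k),\qquad\tilde z_k=y_k+\Pi\,(y_1^--y_1).\tag{17}$$

Let the support contain the ball of radius $2r$. We construct a finite input sequence in this ball after which explosion has positive probability.

Present zero inputs up to a step $N$. Put

$$g=\gamma_N,\qquad\ell=\log(1/g),\qquad G=\ell^2/\sqrt g,$$

and let $T=G^{2/(q-1)}$ in case (a) and $T=\ell^6$ in case (b). In both cases $T/(Ng)\to0$ as $N\to\infty$. In case (a), this uses $\alpha q/(q-1)<1$.

We take $c$, and hence $g$, small, and then $N$ large. Order symbols now refer to $g\to0$, with constants independent of $c$ and $N$. For small $g$ we have $T\ge\ell^6$ and $G\ge T^{(q-1)/2}$. Steps 1–3 below use $O(T/g)\le N$ patterns, so all their rates lie in $[g/2,g]$.

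Write $\omega=w_{q,q-1}$. Our first goal is a state with the following properties.

- **(P1)** The rows $a_1,\dots,a_{q-1}$ are bounded, and their Gram determinant is bounded away from zero.
- **(P2)** Among the first $q-1$ units, $w_{j+1,j}=(1+o(1))\sqrt T$, and the other lateral weights are bounded.
- **(P3)** $|w_q|=O(\omega)$ and $T^{(q-2)/2}\omega=(1+o(1))G$.
- **(P4)** $|a_q|\le\ell$, and the distance of $a_q$ from the span of the earlier rows is bounded away from zero.

*Step 1: enlarging the lateral weights.* For $j=1,\dots,q-1$ in turn, we raise $w=w_{j+1,j}$ from zero to $\sqrt T+O(1)$. A zero input separates consecutive stages.

Use inputs from the plane in the row space of $A$ that is orthogonal to all rows except $a_j$ and $a_{j+1}$. All other units are silent, and $w$ is the only lateral weight that changes. In both cases, $y_j=a_j'x$ and $y_{j+1}=a_{j+1}'x+wy_j$.

In a moving orthonormal basis of the plane, write the projections of the two rows as $se_1$ and $\tau e_1+\sigma e_2$, with $s,\sigma>0$. For a small constant $\eta>0$, present

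$$x=r\Bigl(e_2-\frac\eta{1+w}e_1\Bigr).$$

Choose $B\ge2$ so that the box $1/B\le s,\sigma\le B$, $|\tau|\le B$ contains the starting values. In this box, and for $w\ge0$,

$$y_j=-\frac{r\eta s}{1+w},\qquad y_{j+1}=r(\sigma+O(\eta)).$$

The basis turns by $O(\gamma\eta)$ in one step. Hence

$$
\begin{aligned}
\Delta(s^2)&=\gamma y_j^2\,[2(1-s^2)+O(g)],&\Delta\sigma&=\gamma r^2[\sigma(1-\sigma^2)+O(\eta)],\\
\Delta\tau&=\gamma r^2[-\sigma^2\tau+O(\eta)],&\Delta w&=\gamma r^2\eta s\,\frac{\sigma+O(\eta)}{1+w}.
\end{aligned}
$$

For small $\eta$ and $g$, the increments are small and point inward near each face, so the box is invariant. Moreover, $(1+w)^2$ increases by at least a constant multiple of $\gamma$ per step. The stage therefore takes time $O(T)$.

The components of the two rows outside the plane lie in the span of the other rows, and they only shrink. The volume spanned by all rows is $s\sigma$ times the volume spanned by the others. Thus $A$ stays bounded and its Gram determinant stays bounded away from zero, so the next stage can proceed in the same way.

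In case (a), properties (P1)–(P4) now hold.

*Step 2: exponential growth in case (b).* Let $e$ be the unit vector in the span of $a_1,\dots,a_k$ that is orthogonal to $a_1,\dots,a_{k-1}$ and has $\sigma:=a_k'e>0$. Alternate the inputs

$$x^{(1)}=-\frac{4r}5\,\frac{a_1}{\Pi|a_1|^2},\qquad x^{(2)}=re.$$

Both spans, and hence $e$, are preserved. By (17), while (P1) and (P2) hold,

$$
\begin{array}{lll}
x^{(1)}:&z=(0,\dots,0,-4r/5)'+O(T^{-1/2}),&\tilde z=O(T^{-1/2}),\\
x^{(2)}:&z=(0,\dots,0,r\sigma)',&\tilde z=(0,\dots,0,r(\sigma-4/5)+o(1))'.
\end{array}
$$

In time $O(\ell)$, the weights of the first $k$ units other than $a_k$ change by $O(\ell/\sqrt T)=o(1)$. The part of $a_k$ orthogonal to $e$ stays bounded. Over one pair of inputs,

$$\Delta\sigma=\gamma r^2\sigma\,\bigl(9/25-\sigma^2+o(1)\bigr).$$

So (P1) and (P2) persist, and after a bounded time $\sigma$ remains in $[0.55,0.65]$.

Now consider unit $q$, as long as $\omega$ is at least a constant multiple of $\sqrt T$, $|w_q|\le2\omega$, $|a_q|\le\ell$ and $\Pi\omega\le G$. Then $y_q=O(\omega)$ and $\gamma y_q^2=O(\ell^4/T)=o(1)$. Lemma 1 gives $|a_q|=O(\sqrt\ell)$ over time $O(\ell)$.

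The input $x^{(1)}$ changes $w_q$ by $O(\gamma\omega/\sqrt T)$. The input $x^{(2)}$ changes only its last coordinate, by

$$\Delta\omega=\gamma r^2\sigma\,(4/5-\sigma+o(1))\,\omega.$$

Thus $\omega$ changes by a bounded factor during the initial period and then grows exponentially in time. The other coordinates of $w_q$ remain $o(\omega)$. The assumed bounds therefore persist until $\Pi\omega$ reaches $G$, which takes time $O(\ell)$. Stop at the end of that pair of inputs. Now (P1)–(P3) hold.

To restore (P4), take a unit vector $e_*$ orthogonal to all $q$ rows. It exists because $q<d$. Present $r(e+e_*)$ once. The coordinates of $a_k$ and $a_q$ along $(e,e_*)$ become

$$(\sigma+O(g),\ \gamma r^2\sigma)\qquad\text{and}\qquad\bigl(O(\sqrt\ell),\ (1+o(1))\gamma r^2\sigma\omega\bigr).$$

Their determinant is at least $g$. So some unit vector $v$ in this plane is orthogonal to $a_1,\dots,a_k$ and has $b:=a_q'v\ge g/C$.

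Present $rv$ repeatedly until $b\ge1/2$. Only $a_q$ changes. Its component $b$ obeys

$$\Delta b=\gamma r^2b(1-b^2),\tag{18}$$

and its other components shrink. This takes time $O(\ell)$, after which (P1)–(P4) hold.

*Step 3: overshooting.* By (P4), there is a unit vector $v$ orthogonal to the earlier rows for which $b=a_q'v$ is bounded away from zero. Present $x=ra_1/|a_1|$ repeatedly until $gr^2b^2\ge16$. The earlier rows remain orthogonal to $v$, and each step multiplies $b$ by $1-\gamma y_q^2$.

While (P1)–(P3) hold, $y_1$ is bounded above and away from zero, and

$$y_j=(1+o(1))T^{(j-1)/2}y_1\quad(j<q),\qquad y_q=(1+o(1))Gy_1+O(|a_q|).$$

The only exception is the first step in case (b). There (17) gives $y_q=O(\ell+G/\sqrt T)$ and $\gamma y_q^2=o(1)$. That step leaves $b$ bounded away from zero and $|a_q|=O(\ell)$.

Each step changes the weights of the earlier units by $O(gT^{q-2})=O(\ell^4/T)$, and changes $w_q$ by $O(\omega\ell^4/T)$, provided $y_q=O(G)$. So (P1)–(P3) persist for $O(\ell)$ such steps.

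Suppose inductively that $|a_q|\le C\ell|b|$. Before we stop, this gives $|a_q|=O(\ell/\sqrt g)=o(G)$. Thus $\gamma y_q^2$ is of order $\ell^4$, and $|b|$ at least doubles. The vector $a_q/b$ changes by

$$\frac{\gamma y_qx}{(1-\gamma y_q^2)b},$$

whose norm is at most $2/(|y_q||b|)$. These changes sum to $o(1)$, which closes the induction. We therefore stop after $O(\ell)$ steps.

Present one zero input to clear the feedback. In case (a) it changes no weights. In case (b) it only multiplies $a_q$ by a factor of modulus greater than one.

*Step 4: explosion.* Present $rv$ repeatedly. All lateral weights are frozen, and $b$ obeys (18). The quantity $\mu=\gamma r^2b^2$ starts at $8$ or more. Since $\gamma_{n+1}\ge\gamma_n/2$, its next value is at least $\mu(\mu-2)^2/2\ge2\mu^2$.

Consequently, for any fixed $C_2$, there are arbitrarily large $n$ at which $R=|a_q|$ satisfies

$$R>n^{C_2},\qquad|w_q|<R^{1/2}.\tag{19}$$

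The weights depend continuously on the finitely many inputs used. By [A 3], condition (19) has positive probability at such an $n$.

From now on the inputs are random. Theorem 2 bounds $z$ and $\tilde z$ by a fixed power of $n$ for every input sequence. By [A 1], the next input satisfies $|a_q'x|\ge2R^{0.9}$ with probability at least $1-CR^{-0.1}$. If $C_2$ and $n$ are large, then on this event $R^{0.9}\le|y_q|\le2R$. The new weights satisfy

$$|a_q^+|\ge\gamma(y_q^2R-|y_q|)-R\ge R^{2.5},\qquad|w_q^+|\le R^{1/2}+2\gamma R|z|<R^{1.25}.$$

So (19) holds again. The successive failure probabilities sum to less than one. With positive probability, $\log|a_q|$ is therefore multiplied by at least $2.5$ at every later step, and the network explodes. ∎

**Proof of theorem 1 and the corollary.** Part (ii) is contained in theorem 4. In part (i), theorem 2 gives $\|A_n\|^2+\|W_n\|^2=O(t_n)$. Since $\gamma_nt_n\to0$, the second alternative in theorem 3 is impossible. The corollary follows in the same way, because $n^{1-1/p}c/(n+n_0)\le cn_0^{-1/p}$. ∎

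**Proof of theorem 5.** Choose a small vector $x$ with $a_1'x=a_2'x=s_0>0$ and $a_j'x=0$ for $j>2$, and present it repeatedly. The first two rows keep a common value $s=a_1'x=a_2'x$, and the other units stay silent.

As long as $w=w_{12}\in(-1,0]$, both outputs equal $y=s/(1-w)\in[s/2,s]$, and

$$\Delta s=\gamma y(|x|^2-ys),\qquad\Delta w=-\gamma y^2.$$

The increment of $s$ is nonnegative for $s\le|x|$ and nonpositive for $s\ge\sqrt2|x|$. It is small relative to $s$ if $x$ is scaled down enough. So $s$ stays between $\min(s_0,|x|/2)$ and $\max(s_0,2|x|)$.

Since $\sum\gamma_n=\infty$, there is a first step at which $w\le-1$. Enlarging the last input slightly makes $w<-1$, and then $W$ has spectral radius greater than one. Continuity and [A 3] complete the proof. ∎
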